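# The Download Cost of Key-Value Learning with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Interactive protocols for key-value data under local differential privacy (LDP) send information back to users, such as a list of popular keys or the current model. Uploads are known to be compressible at little cost in accuracy. We show that downloads are not, and we determine the price. Suppose that each user holds at most $t$ of $d$ keys and may download $B$ bits, and that the collector fits a linear model with bounded weights. Fix $t$, a convex loss of order $D\ge2$ that is not minimized at zero, and a small enough excess risk. The order is $2$ for the squared loss and $t$ for the logistic and hinge losses. With shared randomness, $\epsilon\le1$ and $1\le B\le d$, the optimal number of users is $\Theta(d^{D+1}/(\epsilon^2B^{D-1}))$. This is one case of a formula that is tight for every $B$, $\epsilon$ and $\delta$. The lower bound allows unlimited uploads and full interaction. When $t$ grows, pure LDP and a sublinear download together force a superpolynomial number of users for the hinge loss, although neither constraint does so alone. We also find the optimal download–error tradeoff for refining the statistics of popular keys, for $\epsilon\le1$, large domains and populations, and at most one popular key per user.

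**Index Terms**—Key-value data, local differential privacy, communication cost, convex learning, minimax lower bounds.

## 1 Introduction

Services that learn from personal devices often rely on local differential privacy (LDP) [2], [3], under which each user randomizes whatever she sends. Much of their data is in key-value form: a user holds a few keys from a very large domain, each with a value. Accurate protocols for such data tend to be interactive, so information must also travel from the collector to the users. Two examples show that this direction can dominate the cost.

- **Popular-key statistics.** The protocol $PrivKVM^*$ of Ye *et al.* [1] finds the popular keys, announces them, and then refines their statistics. In its experiments a user exchanges 158–2,586 bits, against 8–19 bits for its single-phase predecessor.
- **Learning from key-value records.** Ye *et al.* propose gradient descent on key-value data as the next problem. To compute a gradient, a user needs the weights of her own keys, but asking for them reveals those keys. She can instead download the whole model. In click prediction, that may mean downloading $10^9$ weights in order to use a hundred [4].

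For uploads the theory is reassuring: private reports can be shortened with little or no loss [5], [6], [7]. For key means, the "virtual iterations" of [1] also remove repeated feedback. One might hope that feedback can be compressed in general.

We show that it cannot. Let each user download at most $B$ bits, and put
$$\kappa=\frac{(e^\epsilon-1)^2}{e^\epsilon},\qquad \rho=\min\Big\{1,\frac{B+1}{d}\Big\}.$$
We assume i.i.d. users and free shared randomness throughout. Our contributions are the following.

- **A tight tradeoff for convex learning.** Fix the number $t$ of keys per user, a convex loss of order $D\ge2$ that is not minimized at zero, and a small enough excess risk (Section 3.3). For all $d\ge t$ and all $B,\epsilon,\delta$, the optimal number of users under $(\epsilon,\delta)$-LDP is
$$n^*=\Theta\left(\frac{d}{\min\{1,\ \delta+\kappa\rho^{D-1}/d\}}\right)\tag{1}$$
(Theorems 6.2 and 7.5). For logistic regression with $\epsilon\le1$, $\delta=0$ and $1\le B\le d$, the download limit thus costs a factor $\Theta((d/B)^{t-1})$ in users.
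- **Superpolynomial gaps.** Let $\epsilon$ be constant and $\delta=0$. Hinge risk within $t^{-3/2}/72$ of optimal needs $2^{\Omega(t)}$ users if $B+t\le d/32$ (Corollary 7.6). Error $1/10$ on linearly separable records needs $d^{\Omega(\sqrt t)}$ users if $t(B+1)\le d^{0.99}$ and $d$ is large (Theorem 7.8). Both tasks need only polynomially many users if either privacy or the download limit is dropped.
- **The cost of announcing $K$ popular keys.** Suppose each user holds at most one of them, $\epsilon\le1$, $\delta=0$, $B\ge2\log_2t$, and $d$ and $n$ are large. We find the minimax error up to absolute constants (Theorems 6.3 and 7.9). For large $t$, the full benefit of a second phase takes $\Theta(K\log t)$ downloaded bits, however large the domain.

Section 2 discusses earlier work, Section 3 defines the problems, and Section 4 describes the existing options. Section 5 presents our protocols and Section 6 analyzes them. Section 7 proves the lower bounds, and Section 8 concludes.

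## 2 Related Work

Key-value collection under LDP was introduced in [8] and developed in [9] and [1]. Zhou *et al.* [10] give near-optimal one-round protocols for aggregating sparse vectors. None of these works proves a lower bound on feedback.

Bassily and Smith [5], Chen *et al.* [6], and Feldman and Talwar [7] compress the upload. A recent paper [11] bounds the data-independent setup bits that compressed randomized response needs without shared randomness. Such bits are free in our model. Imola *et al.* [12] design triangle-counting protocols with smaller downloads. Niu *et al.* [13] and Charles *et al.* [4] let clients fetch only part of a model. Patel *et al.* [14] prove that differentially private retrieval is expensive. That does not settle our question, because a learner need not deliver any particular weight to any user.

Smith *et al.* [15] ask whether private learning needs interaction. Zheng *et al.* [16] avoid it through polynomial approximation, and Dagan and Feldman [17] prove exponential lower bounds for non-interactive learning. A $B$-bit download can be guessed at a cost of about $2^B$ in users, so non-interactive bounds say something about downloads. For fixed $t$ this argument stops at $B=O(\log d)$, whereas (1) is tight for every $B$. Our bounds hold for fully interactive protocols in the sense of [18].

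Several ingredients are borrowed. The majority code is the random access code of [19], and the filter is an approximate membership tester [24]. Hypercontractivity was used in [20], [21] to show that a short message predicts few parities. Lemma 7.1 follows the Fisher information method of [23], and Lemma 7.2 is a description-length argument as in [22]. The two-distribution design in Theorem 7.8 follows [17].

## 3 Preliminaries and Problem Definition

### 3.1 Local Differential Privacy with Bounded Download

There are $n$ users, whose records are drawn independently from an unknown distribution $P$. All parties share an unlimited random string $R$ that is independent of the data.

Each user has a *conversation* with the collector. She sends an opening message. After that, the collector repeatedly sends her one bit and she replies. Her messages are finite strings of any length, possibly empty. They depend only on her record, her private coins, $R$, and her own conversation. The collector may interleave and resume conversations adaptively. The protocol has *download $B$* if no user ever receives more than $B$ bits.

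**Definition 1.** A protocol satisfies $(\epsilon,\delta)$-LDP if, for every user, every value of $R$ and every collector strategy, her conversation $\pi$ obeys
$$\Pr[\pi\in E\mid x]\le e^\epsilon\Pr[\pi\in E\mid x']+\delta$$
for all events $E$ and records $x,x'$. We write $\epsilon$-LDP when $\delta=0$.

Let $W_i(\pi|x)$ be the probability that user $i$, holding $x$ and given the downloaded bits of $\pi$, sends the messages of $\pi$. We suppress its dependence on $R$. Under $\epsilon$-LDP, $W_i(\pi|x)\le e^\epsilon W_i(\pi|x')$.

### 3.2 Randomized Response and Other Tools

Generalized randomized response (GRR) [25] on $m$ symbols keeps its input with probability $(e^\epsilon-1)/(e^\epsilon+m-1)$, and otherwise outputs a uniform symbol. It satisfies $\epsilon$-LDP. We also use four known facts.

**(F1)** [26] Let $p(\sigma)=\sum_J\hat p(J)\prod_{j\in J}\sigma_j$, where the $\sigma_j$ are independent uniform signs. For real $q\ge1$, $\|p\|_{2q}^2\le\sum_J(2q-1)^{|J|}\hat p(J)^2$.

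**(F2)** [27] For $w$ independent uniform signs, $c_w:=\frac1w\mathbb E|z_1+\dots+z_w|=2^{1-w}\binom{w-1}{\lfloor w/2\rfloor}\ge(2w)^{-1/2}$.

**(F3)** [28] Suppose a real polynomial takes values in $[b_1,b_2]$ at $0,1,\dots,r$, and its derivative has magnitude at least $1$ somewhere in $[0,r]$. Then its degree is at least $\sqrt{r/(1+b_2-b_1)}$.

**(F4)** (van Trees [29]) Let $u$ have density $2\cos^2(\pi u)$ on $[-\frac12,\frac12]$, and let a smooth model have Fisher information $I(u)$. Every estimator satisfies $\mathbb E(\hat u-u)^2\ge1/(\mathbb EI(u)+4\pi^2)$.

### 3.3 Problem Definition

A record is a set of at most $t$ key-value pairs, with distinct keys in $[d]$ and values in $[-1,1]$, where $d\ge t\ge2$. We write it as a vector $v\in[-1,1]^d$ that is zero at absent keys. We study three tasks.

- **Convex learning.** Let $\varphi:\mathbb R\to\mathbb R$ be convex, with Lipschitz constant $\Lambda$ on $[-t,t]$. The risk of $\theta\in[-1,1]^d$ is $\mathcal L(\theta)=\mathbb E\,\varphi(\langle\theta,v\rangle)$. A binary label is handled by multiplying it into $v$. We let $n^*$ be the least $n$ for which some protocol guarantees $\mathbb E\mathcal L(\hat\theta)\le\min\mathcal L+\alpha$ for every $P$.
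- **Separable classification.** Each record also has a private label $y=\pm1$, and some $\theta\in[-1,1]^d$ satisfies $y\langle\theta,v\rangle\ge1/t$ almost surely. The collector may output any classifier.
- **Popular-key estimation.** The collector knows a set $\mathcal K^*$ of $K$ keys, as it would after a first phase. The users do not. Each record contains at most one key of $\mathcal K^*$. The targets are $\mu_j=\mathbb Ev_j$, the frequency of key $j$ times its mean value. The error is $\frac1K\sum_{j\in\mathcal K^*}\mathbb E(\hat\mu_j-\mu_j)^2$, in the worst case over $\mathcal K^*$ and $P$.

**Definition 2.** If $\varphi$ agrees with a polynomial on $[-t,t]$, its *order* $D$ is the smaller of $t$ and the degree of that polynomial. Otherwise $D=t$. We call $\varphi$ *nondegenerate* if $D\ge2$ and $0$ does not minimize $\varphi$. We write $r=D-1$.

Degenerate losses need no feedback: either $\theta=0$ is always optimal, or the gradient does not depend on $\theta$. Table 1 evaluates (1) for common losses.

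**TABLE 1.** Optimal number of users for fixed $t$ and small $\alpha$, with $\epsilon\le1$, $\delta=0$, $1\le B\le d$

| Loss | Order | $n^*$ |
|---|---|---|
| Squared, $(1-z)^2$ | $2$ | $\Theta(d^3/(\epsilon^2B))$ |
| Logistic, hinge, exponential | $t$ | $\Theta(d^{t+1}/(\epsilon^2B^{t-1}))$ |

## 4 Existing Ways to Deliver Feedback

### 4.1 Broadcast

$PrivKVM^*$ sends every popular key to every user. Private stochastic gradient descent [3] likewise sends the whole model. The download then reveals nothing about the user, but its length grows with $K$ or $d$.

### 4.2 Selection

In submodel learning [4], [13], a user requests the weights she needs. An exact request discloses her keys. A private alternative is to send her a public random fraction $\rho$ of the model. A gradient term involving $r$ other weights is then available with probability about $\rho^r$, and must be scaled by $\rho^{-r}$. The variance of local noise grows with the square of this scale, so the cost is $\rho^{-2r}$. This is the square of the optimal cost.

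## 5 Protocols with Bounded Download

### 5.1 Key Idea

Our protocol sends weak information about every weight. One majority bit for $w$ entries has correlation about $w^{-1/2}$ with each of them, so a product of $r$ entries costs a factor of about $w^r$ in variance. When $\epsilon$ is large, the final report cannot use the whole budget. The user then spends the surplus on a *hint* that tells the collector roughly where her keys lie.

### 5.2 Decomposing the Gradient

Round $\theta$ to $\bar\theta$ on a grid of $Q$ levels in $[-1,1]$, with error at most $\alpha/(4t\Lambda)$ per coordinate. An *index* is a pair $j=(k,c)$ of a key and a level, so there are $N=dQ$ indices. Put $o_j=\mathbf 1[\bar\theta_k=c]$. Let $\varphi'$ be a subgradient bounded by $\Lambda$ on $[-t,t]$, and let $e_k$ denote a unit vector. Then
$$\varphi'(\langle\bar\theta,v\rangle)\,v=\sum_{j_0,\dots,j_r}a_v(j_0,\dots,j_r)\,o_{j_0}\cdots o_{j_r}\,e_{\mathrm{key}(j_0)},\tag{2}$$
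where $a_v$ does not depend on $\bar\theta$, and $\sum|a_v|\le A$ for a constant $A=A(\varphi,t,Q)$.

If $D=t$, this follows by summing over all assignments of levels to the user's keys. If $D<t$, take $\varphi'$ to be the polynomial derivative, which has degree $r$, and expand it. Substitute $\bar\theta_k=\sum_cc\,o_{(k,c)}$, and multiply coordinate $k$ by $1=\sum_co_{(k,c)}$. In both cases, pad short products by repeating $o_{j_0}$.

The user draws a tuple with probability $|a_v|/A$ and lets $s$ be the sign of its coefficient. With the remaining probability she takes any tuple and sets $s=0$. It remains to estimate $s\,o_{j_1}\cdots o_{j_r}e_{j_0}\in\mathbb R^N$.

### 5.3 A Hinted Product Primitive

Set
$$\epsilon_2=\min\{\epsilon,\ln N\},\quad M=\min\{N,\lfloor e^{(\epsilon-\epsilon_2)/r}\rfloor\},\quad L=\lceil e^{\epsilon_2}\rceil,\quad b=\max\{1,\lfloor B/r\rfloor\}.$$
Let $w$ be the least odd integer with $w\ge N/(Mb)$. Divide the indices into $M$ *regions* of $b$ *cells* each, and pad every cell to size $w$ with dummy indices having $o_j=0$. Separately, divide the true indices into $L$ *groups* of size at most $\lceil N/L\rceil$. Put
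$$p_1=\frac{M^r}{2M^r-1},\qquad p_2=\frac{e^{\epsilon_2}-1}{e^{\epsilon_2}+2L-1}.$$

**Algorithm 1** Hinted Product Primitive (HPP)

*Input:* the user's $(s,j_0,\dots,j_r)$; the collector's vector $o$; fresh public uniform signs $\xi_{l,j}$ and $\zeta_j$.
*Output:* a vector $Z\in\mathbb R^N$ at the collector.

1. The user reports the regions of $j_1,\dots,j_r$ by GRR on $[M]^r$ with budget $r\ln M$. This hint is correct with probability $p_1$.
2. For each $l\in[r]$ and each cell $C$ of the $l$-th reported region, the collector sends $\beta_{l,C}=\operatorname{sign}\sum_{j\in C}\xi_{l,j}\tilde o_{l,j}$. Here $\tilde o_{l,j}=1$ if $o_j=1$, and is a fresh uniform sign otherwise.
3. If the hint was correct and $s\ne0$, the user sets $z=s\,\zeta_{j_0}\prod_l\xi_{l,j_l}\beta_{l,\mathrm{cell}(j_l)}$. Otherwise $z$ is a uniform sign.
4. She reports $(\mathrm{group}(j_0),z)$ by GRR on $2L$ symbols with budget $\epsilon_2$.
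5. On receiving $(G,\tilde z)$, the collector outputs $Z=\tilde z\sum_{j\in G}\zeta_je_j/(p_1p_2c_w^r)$.

The download is $rb$, which is at most $B$ if $B\ge r$. If $B<r$, the user takes $r$ public random bits in its place. The collector then outputs $2^rZ$ if these equal the bits of Line 2, and $0$ otherwise.

For $\delta>0$ there is a second primitive, with no download. With probability $\delta$ the user reveals $(s,j_0,\dots,j_r)$, and the collector divides the exact target by $\delta$. Otherwise she sends nothing and $Z=0$. This is $(0,\delta)$-LDP and unbiased, with $\mathbb E\|Z\|_2^2\le1/\delta$.

### 5.4 Overall Algorithm

Use the primitive with the smaller bound on $\mathbb E\|Z\|_2^2$, and let $V$ be $A^2$ times that bound.

**Algorithm 2** Learning with Bounded Download

1. Set $\theta^1=0$. Repeat Lines 2 and 3 for $i=1,\dots,n$.
2. Round $\theta^i$ to $\bar\theta^i$, run the primitive with user $i$, and set $\hat g^i_k=A\,Z_{(k,\bar\theta^i_k)}$ for each key $k$.
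3. Let $\theta^{i+1}$ be the projection of $\theta^i-\sqrt{d/(nV)}\,\hat g^i$ onto $[-1,1]^d$.
4. Return the average of $\theta^1,\dots,\theta^n$.

### 5.5 Announcing Popular Keys

Define
$$\gamma=\min\Big\{1,\frac{1/t+B/K}{\log_2(2+tB/K)}\Big\},\qquad \lambda=\max\Big\{\frac1t,\ \min\Big\{1,\frac{B}{4K\log_2(2+tB/K)}\Big\}\Big\},$$
so that $\lambda\ge\gamma/5$. Each user pads her record to exactly $t$ keys, using dummy keys of value $0$.

**Algorithm 3** Filtered Second Phase (one user)

1. Publicly draw uniform signs $\zeta_j$, a set $S$, and $2^B$ *filters*. Independently, each real or dummy key lies in $S$ with probability $\lambda$ and in each filter with probability $1/(\lambda t)$.
2. The collector names the first filter $F$ that contains $S\cap\mathcal K^*$, or the first filter if none does. Let $E_j$ be the event that $j\in S$ and a suitable filter exists.
3. If exactly one key $j$ of the user lies in $S\cap F$, she draws a sign with mean $\zeta_jv_j$. Otherwise she draws a uniform sign. She reports it as $\tilde z$ by binary randomized response.
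4. For $j\in\mathcal K^*$, the collector records $\mathbf 1[E_j]\,\zeta_j\tilde z\coth(\epsilon/2)\big/\big(\Pr[E_j](1-1/t)^{t-1}\big)$.

The estimate $\hat\mu_j$ averages these numbers over the users. We make no claim about the running time of Line 2.

## 6 Privacy and Accuracy Analysis

### 6.1 Analysis of the Learning Protocol

In the next two theorems, constants depend only on $\varphi$, $t$ and $\alpha$.

**Theorem 6.1.** HPP satisfies $\epsilon$-LDP and uploads $O(1+\min\{\epsilon,\log d\})$ bits. Moreover,
$$\mathbb EZ=s\,o_{j_1}\cdots o_{j_r}e_{j_0},\qquad \mathbb E\|Z\|_2^2=O\big(1+d/(\kappa\rho^r)\big).$$

PROOF. Whatever the collector sends, the user's messages are two GRR reports with total budget $r\ln M+\epsilon_2\le\epsilon$. Together they take $2LM^r$ values.

The products $\xi_{l,j}\tilde o_{l,j}$ are independent uniform signs. By symmetry, $\mathbb E[\xi_{l,j}\beta_{l,C}\mid\tilde o]=c_w\tilde o_{l,j}$ for $j\in C$. Also $\mathbb E\tilde o_{l,j}=o_j$, and different values of $l$ are independent. Hence
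$$\mathbb E[z\zeta_j]=\mathbf 1[j=j_0]\,p_1c_w^r\,s\,o_{j_1}\cdots o_{j_r}.$$
Line 4 keeps its input with probability $p_2$ and otherwise contributes mean zero. So $Z$ is unbiased.

We have $p_1\ge\frac12$, $1/p_2\le4e^{\epsilon_2}/(e^{\epsilon_2}-1)$ and $\lceil N/L\rceil\le2Ne^{-\epsilon_2}$. With (F2), this gives
$$\|Z\|_2^2\le128\,(2w)^r\,\frac{Ne^{\epsilon_2}}{(e^{\epsilon_2}-1)^2}.$$
Since $b\ge(B+1)/(2r)$, we have $w=O(1+1/(M\rho))$. If $\epsilon\le\ln N$, the bound is $O(d/(\kappa\rho^r))$. Otherwise the last fraction is at most $4$. In that case either $M=N$ and $w=1$, or $M^r\ge2^{-r}e^\epsilon/N\ge2^{-r}\kappa/N$. Either way, $w^r=O(1+d/(\kappa\rho^r))$.

For $B<r$, guessing the download preserves the mean and multiplies the second moment by $2^r$. □

**Theorem 6.2.** Fix $t$, a nondegenerate $\varphi$ and $\alpha>0$. For all $d\ge t$, $B\ge0$, $\epsilon>0$ and $\delta\in[0,1]$, Algorithm 2 is $(\epsilon,\delta)$-LDP and has download $B$. It reaches expected excess risk $\alpha$ with
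$$n=O\big(d/\min\{1,\delta+\kappa\rho^r/d\}\big).$$

PROOF. Each user runs one primitive, which gives the privacy and download claims. By (2), the mean of $\hat g^i$ given the past is a subgradient $g^i$ of $\mathcal L$ at $\bar\theta^i$. It satisfies $\|g^i\|_1\le t\Lambda$, and $\mathbb E\|\hat g^i\|_2^2\le V$. For a minimizer $\theta^*$, the choice of grid gives
$$\mathcal L(\theta^i)-\mathcal L(\theta^*)\le\tfrac\alpha4+\langle g^i,\bar\theta^i-\theta^*\rangle\le\tfrac\alpha2+\langle g^i,\theta^i-\theta^*\rangle.$$
Expand $\|\theta^{i+1}-\theta^*\|_2^2$ and telescope, using $\|\theta^*\|_2^2\le d$. This gives $\frac1n\sum_i\mathbb E\langle g^i,\theta^i-\theta^*\rangle\le\sqrt{dV/n}$. By convexity, $n=\lceil4dV/\alpha^2\rceil$ suffices. Finally, $V=O(\min\{1/\delta,\ 1+d/(\kappa\rho^r)\})$. □

**Two baselines.** The constant in Theorem 6.2 may be exponential in $t$ or larger. Dropping either constraint makes it polynomial.

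- If the user downloads all of $\bar\theta$, she can compute her subgradient, sample one coordinate with $A=t\Lambda$, and run Lines 3–5 of HPP with $r=0$ and $N=d$. Then $O(t^2\Lambda^2\alpha^{-2}(d+d^2/\kappa))$ users suffice.
- Without privacy she can upload her record. Then $O(t\Lambda^2\alpha^{-2}d)$ users suffice, with no download.

The constants here are absolute. Taking $\varphi(z)=(1-tz)_+$ shows that both baselines also solve separable classification.

### 6.2 Analysis of the Filtered Second Phase

**Theorem 6.3.** Let $\epsilon\le1$ and $B\ge2\log_2t$. Algorithm 3 is $\epsilon$-LDP, downloads $B$ bits and uploads one. It is unbiased, and its error is $O(1/(n\epsilon^2\gamma))$ with an absolute constant.

PROOF. The only message is one randomized response. The event $E_j$ and the choice of filter depend only on the memberships of popular keys. So, given $E_j$, each other key lies in $S\cap F$ independently with probability $1/t$. A holder of $j$ has no other popular key, so given $E_j$ she reports on $j$ with probability $(1-1/t)^{t-1}\ge1/e$. Every other report is uncorrelated with $\zeta_j$. Thus Line 4 is unbiased, with second moment $O(1/(\epsilon^2\Pr[E_j]))$.

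Given $j\in S$, Markov's inequality gives $|S\cap\mathcal K^*|\le1+2\lambda K$ with probability at least $\frac12$. Each filter is then suitable with probability at least $(\lambda t)^{-1-2\lambda K}\ge2^{-B}$. This last inequality is trivial if $\lambda=1/t$. Otherwise $\log_2(\lambda t)\le B/2$ and $2\lambda K\log_2(\lambda t)\le B/2$, by the definition of $\lambda$. Hence $\Pr[E_j]\ge\lambda(1-1/e)/2=\Omega(\gamma)$. □

## 7 Lower Bounds

Each hard distribution $P_{\sigma,u}$ has two random parameters, independent of each other and of $R$. The collector must learn something about $u$. It is *told* $\sigma$, but a user can report usefully on $u$ only if she knows enough about $\sigma$. In each family, $P_{\sigma,u}$ is affine in $u$ and has a finite support that does not depend on $u$.

### 7.1 Information in One Conversation

Let $I_j$ be the Fisher information about $u_j$ in the collector's whole view, at given $(\sigma,u)$. For any statistic $T\in[-1,1]$ of that view, the Cauchy–Schwarz inequality gives
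$$|\partial_{u_j}\mathbb E_{\sigma,u}T|\le\sqrt{I_j}.\tag{3}$$
The first lemma splits $I_j$ among the users. The second limits how much one conversation can depend on $\sigma$.

**Lemma 7.1.** Let $\pi_i$ be the conversation of user $i$. Then $I_j=\sum_i\mathbb E_{\sigma,u}S_{ij}^2$, where
$$S_{ij}=\frac{\sum_x\partial_{u_j}P_{\sigma,u}(x)\,W_i(\pi_i|x)}{\sum_xP_{\sigma,u}(x)\,W_i(\pi_i|x)}.$$

PROOF. Given the records, the likelihood of a view is $\prod_iW_i(\pi_i|x_i)$ times a factor that involves neither the records nor $u$. So the score of the view is $\sum_iS_{ij}$, and the records are independent given the view. Put $s_j=\partial_{u_j}\ln P_{\sigma,u}$. Then $S_{ij}=\mathbb E[s_j(x_i)\mid\text{view}]$. For $i\ne i'$ it follows that $\mathbb ES_{ij}S_{i'j}=\mathbb E\,s_j(x_i)s_j(x_{i'})=0$. □

**Lemma 7.2.** Suppose a fixed distribution $U$ and a constant $C$ satisfy
$$\mathbb E_{x\sim P_{\sigma,u}}W_i(\pi|x)\le C\,\mathbb E_{x\sim U}W_i(\pi|x)\quad\text{for all }\sigma,u,\pi,R.$$
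Let $\Phi(\sigma,\pi)\ge0$, which may depend on $R$, satisfy $\mathbb E_\sigma\Phi(\sigma,\pi)\le1$ for each fixed $\pi$ and $R$. Then for every bit string $\omega$,
$$\mathbb E\big[\Phi(\sigma,\pi_i)\,\mathbf 1[\text{user }i\text{ downloads exactly }\omega]\big]\le C.$$
In particular, download $B$ implies $\mathbb E\Phi(\sigma,\pi_i)\le C2^{B+1}$. Under $\epsilon$-LDP one can always take $C=e^\epsilon$.

PROOF. Fix $R$ and write $\bar W(\pi)=\mathbb E_UW_i(\pi|x)$. Given $\sigma,u,x_i$, the probability of $\pi_i=\pi$ is $W_i(\pi|x_i)$ times the probability that the rest of the system plays its side of $\pi$. Therefore $\Pr[\pi_i=\pi\mid\sigma,u]\le C\bar W(\pi)$. The weights $\bar W(\pi)$ do not depend on $\sigma$, and they sum to at most one over the conversations with download $\omega$. Multiply by $\Phi$, sum over these conversations, and average. There are fewer than $2^{B+1}$ strings of length at most $B$. □

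### 7.2 A Planted Family

Take disjoint blocks of keys $\mathcal K_0,\dots,\mathcal K_r$, each of size $m=\lfloor d/D\rfloor$, and a number $a\in(0,1]$. A *planted record* consists of the pairs
$$\langle j,1\rangle,\ \langle k_1,a\xi_1\rangle,\ \dots,\ \langle k_r,a\xi_r\rangle,\qquad j\in\mathcal K_0,\quad k_l\in\mathcal K_l,\quad \xi_l=\pm1.$$
Let $U$ be uniform on these records. Let $\sigma$ assign independent uniform signs to the keys of $\mathcal K_1,\dots,\mathcal K_r$, and let $u$ be uniform on $[-\frac12,\frac12]^{\mathcal K_0}$. Define $P_{\sigma,u}$ by its density with respect to $U$:
$$1+u_j\prod_{l=1}^r\xi_l\sigma_{k_l}\ \in\ [\tfrac12,\tfrac32].$$

**Lemma 7.3.** Let $\beta=\min\{1,(16(B+r)/d)^r\}$. Every $(\epsilon,\delta)$-LDP protocol with download $B$ satisfies
$$\mathbb E\sum_jI_j\le72\,n\min\{1,\ \delta+\kappa\beta/m\}.$$

PROOF. Fix a user $i$. The score vector of a record has one nonzero entry, of magnitude at most $2$. Hence $\sum_jS_{ij}^2\le4$, which gives the first term of the minimum.

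For a conversation $\pi$, let $h(x)=W_i(\pi|x)/\mathbb E_UW_i(\pi|\cdot)$, with $h=1$ if the denominator vanishes. Write $h=1+f_1+f_2$, where $1+f_1$ is $h$ clipped to $[e^{-\epsilon},e^\epsilon]$. Then $\mathbb E_U(|f_1|+|f_2|)=\mathbb E_U|h-1|\le2$, and so
$$\mathbb E_Uf_1^2\le(e^\epsilon-1)\min\{2,e^\epsilon-1\}\le3\kappa.$$
Define
$$p_j(f)=\mathbb E_U\Big[f\prod_l\xi_l\sigma_{k_l}\ \Big|\ j\Big],\qquad Y=\frac1m\sum_jp_j(f_1)^2\le3\kappa.$$
We have $S_{ij}=p_j(h)/(m\,\mathbb E_{P_{\sigma,u}}h)$, where $\mathbb E_{P_{\sigma,u}}h\ge\frac12$ and $p_j(1)=0$. Also $\frac1m\sum_j|p_j(f_2)|\le\mathbb E_U|f_2|\le2$. Therefore
$$\sum_jS_{ij}^2\le\frac{8Y}m+16\,\mathbb E_U|f_2|.\tag{4}$$

*The second term.* Given $\sigma,u,R$, the rest of the system is a collector strategy for user $i$. Let $M_x$ be the law of her conversation when she holds $x$, and let $\bar M=\mathbb E_UM_x$. Then $h(x)=M_x(\pi)/\bar M(\pi)$. Averaging Definition 1 over one of the two records gives, for each $x$,
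$$\mathbb E_{\bar M}(h(x)-e^\epsilon)_+\le\delta,\qquad \mathbb E_{\bar M}(e^{-\epsilon}-h(x))_+\le\delta.$$
The true law of $\pi_i$ is at most $\frac32\bar M$. So the second term of (4) has mean at most $48\delta$.

*The first term.* For fixed $\pi$,
$$p_j(f_1)=m^{-r}\sum_{k_1,\dots,k_r}\mathbb E_\xi\Big[f_1\prod_l\xi_l\Big]\,\sigma_{k_1}\cdots\sigma_{k_r}.$$
This is a homogeneous polynomial of degree $r$ in $\sigma$, with squared $L_2$ norm at most $m^{-r}\mathbb E_U[f_1^2\mid j]$. By (F1) and the triangle inequality,
$$(\mathbb E_\sigma Y^q)^{1/q}\le3\kappa\,(2q/m)^r\qquad(q\ge1).\tag{5}$$
Apply Lemma 7.2 to a multiple of $Y^q$, with $C=\frac32$ and $q=1+B/r$. For the actual conversation,
$$\mathbb EY\le(3\cdot2^B)^{1/q}\,3\kappa\,(2q/m)^r\le9\kappa\,(4q/m)^r.$$
Since $rm\ge d/4$ and $Y\le3\kappa$, we get $\mathbb EY\le9\kappa\beta$. Now sum (4) over the users and apply Lemma 7.1. □

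### 7.3 Convex Learning

We next embed the planted family into an arbitrary nondegenerate loss. Users with a single key hold the optimal weights of $\mathcal K_1,\dots,\mathcal K_r$ at $\sigma$. The best weight for $j\in\mathcal K_0$ then depends on $u_j$.

**Lemma 7.4.** Let $\varphi$ be nondegenerate. There are constants $a,\eta\in(0,1]$ and $\Gamma>0$, depending only on $\varphi$ and $t$, and distributions $P'_\sigma$ on one-pair records, with the following properties. The risk $\mathcal L_{\sigma,u}$ under $\eta P_{\sigma,u}+(1-\eta)P'_\sigma$ satisfies
$$\mathcal L_{\sigma,u}(\theta)=\mathcal L_{\sigma,0}(\theta)+\frac\eta m\sum_ju_jG_j(\sigma,\theta)\quad\text{with }|G_j|\le\Lambda,\tag{6}$$
$$\mathbb E_u\min\mathcal L_{\sigma,u}\le\min\mathcal L_{\sigma,0}-\eta\Gamma.\tag{7}$$

PROOF. For $\tau\in[-1,1]$, $w\in[-1,1]^r$ and uniform signs $z_l$, put
$$F(\tau,w)=\mathbb E\,\varphi\Big(\tau+a\sum_lz_lw_l\Big),\qquad G(\tau,w)=\mathbb E\Big[z_1\cdots z_r\,\varphi\Big(\tau+a\sum_lz_lw_l\Big)\Big].$$
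Both are $\Lambda$-Lipschitz in each coordinate. Pairing the terms with $z_1=\pm1$ shows $|G|\le\Lambda$. The risk under $P_{\sigma,u}$ is the average over $(j,k_1,\dots,k_r)$ of $F(\theta_j,w)+u_jG(\theta_j,w)$, where $w_l=\sigma_{k_l}\theta_{k_l}$. This gives (6). Let $g_a(\tau)=G(\tau,\mathbf 1)$, which is $2^{-r}$ times the $r$-th central difference of $\varphi$ with step $2a$.

*Step 1: some $g_a$ is not constant on $[-1,1]$.* Suppose that all of them are constant. As $a\to0$, $a^{-r}g_a\to\varphi^{(r)}$ in the sense of distributions. So $\varphi$ agrees on $[-1,1]$ with a polynomial of degree at most $r$. Subtract this polynomial from $\varphi$ to get $\psi$. The $r$-th differences of $\psi$ are also constant on $[-1,1]$.

Let $A\in[1,D]$ be largest such that $\psi=0$ on $[-A,A]$. By Definition 2, $A<D$. So we can choose $a\le1$ with $A-1<ra<A$. The difference of $\psi$ vanishes at $\tau=0$, and hence on $[-1,1]$. Evaluate it at $\tau=A-ra+s$ for small $s>0$. Its only node outside $[-A,A]$ is $A+s$, so $\psi(A+s)=0$. Likewise $\psi(-A-s)=0$. This contradicts the choice of $A$.

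Fix $a$ such that $g=g_a$ is not constant.

*Step 2: the single-key users.* Replacing $\varphi(z)$ by $\varphi(-z)$ and negating all values leaves the problem unchanged. Since $0$ is not a minimizer, we may thus assume that $\varphi$ has a negative right derivative at $0$. Choose $b\in(0,1]$ and $c>0$ such that $\varphi(bs)+cs$ is nonincreasing for $s\in[-1,1]$.

Under $P'_\sigma$, the user picks a uniform block and a uniform key $k$ in it. Outside $\mathcal K_0$ its value is $b\sigma_k$. Inside $\mathcal K_0$ its value is $b$ with probability $p$ and $-b$ otherwise. Then $\mathcal L_{\sigma,0}(\theta)$ is the average of $H(\theta_j,w)$, where
$$H(\tau,w)=\eta F(\tau,w)+\frac{1-\eta}D\Big[\sum_l\varphi(bw_l)+p\,\varphi(b\tau)+(1-p)\,\varphi(-b\tau)\Big].$$
Take $\eta=c/(c+D\Lambda)$, so that $(1-\eta)c/D=\eta\Lambda$. Then $H$ is nonincreasing in each $w_l$.

The function $g$ is Lipschitz and not constant, so $g'\ne0$ on a set of positive measure. Choose $\tau_0\in(-1,1)$ in this set at which $F(\tau,\mathbf 1)$ and $\varphi(\pm b\tau)$ are differentiable. The derivative $\partial_\tau H(\tau_0,\mathbf 1)$ is at most $0$ when $p=1$ and at least $0$ when $p=0$. Choose $p$ to make it vanish. By convexity, $(\tau_0,\mathbf 1)$ minimizes $H$, and so $\min\mathcal L_{\sigma,0}=H(\tau_0,\mathbf 1)$.

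*Step 3: the value of knowing $u$.* Set $\theta_k=\sigma_k$ on $\mathcal K_1,\dots,\mathcal K_r$ and optimize each $\theta_j$ separately. This gives
$$\mathbb E_u\min\mathcal L_{\sigma,u}\le\mathbb E_{u_j}\min_\tau\big[H(\tau,\mathbf 1)+\eta u_jg(\tau)\big].$$
For $u_j\ne0$ the bracket has a nonzero derivative at the interior point $\tau_0$, so its minimum is strictly below its value there. That value has mean $H(\tau_0,\mathbf 1)$. This proves (7), with a $\Gamma>0$ that does not depend on $d$. □

**Theorem 7.5.** Fix $t$ and a nondegenerate $\varphi$, and let $\alpha\le\eta\Gamma/2$. For all $d\ge t$, $B\ge0$, $\epsilon>0$ and $\delta\in[0,1]$,
$$n^*\ge\frac{2\Gamma^2}{9\Lambda^2}\cdot\frac m{\min\{1,\delta+\kappa\beta/m\}}.$$
Together with Theorem 6.2, this proves (1).

PROOF. A collector that knows $\sigma$ can run a learning protocol on the mixture of Lemma 7.4 using only users drawn from $P_{\sigma,u}$. Independently for each $i$, with probability $1-\eta$, it ignores user $i$ and plays her part itself with a record from $P'_\sigma$. Privacy and download are unaffected.

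Let $T_j=-G_j(\sigma,\hat\theta)/\Lambda$. Since $\mathcal L_{\sigma,0}(\hat\theta)\ge\min\mathcal L_{\sigma,0}$, equations (6) and (7) and the accuracy guarantee imply
$$\frac1m\sum_j\mathbb E[u_jT_j]\ge\frac\Gamma{2\Lambda}.$$
For smooth $f$, integration by parts gives $\int_{-1/2}^{1/2}sf(s)\,ds=\int_{-1/2}^{1/2}(\frac18-\frac{s^2}2)f'(s)\,ds$. With (3), this yields $\mathbb E[u_jT_j]\le\frac18\mathbb E\sqrt{I_j}$. By Jensen's inequality,
$$\mathbb E\sum_jI_j\ge16\,m\,\Gamma^2/\Lambda^2.\tag{8}$$
Now apply Lemma 7.3. Formula (1) follows because $m\ge d/(2D)$ and $\beta\le(16r\rho)^r$. □

For the hinge loss all constants can be made explicit, so $t$ may grow with $d$.

**Corollary 7.6.** Let $\varphi(z)=(1-z)_+$, $d\ge t\ge2$ and $\alpha=t^{-3/2}/72$. Under $\epsilon$-LDP, with an absolute constant,
$$n^*=\Omega\left(\frac{d^2}{t^3\kappa}\Big(\frac d{16(B+t)}\Big)^{t-1}\right).$$

PROOF. In Lemma 7.4 take $a=b=c=\Lambda=1$, $\eta=1/(t+1)$ and $\tau_0=\frac12$. On $[0,1]$ both $H(\cdot,\mathbf 1)$ and $g$ are affine, so $H(\cdot,\mathbf 1)$ is constant there. The slope of $g$ has magnitude
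$$\Big|\mathbb E\Big[z_1\cdots z_r\mathbf 1\Big[\sum_lz_l\le0\Big]\Big]\Big|=2^{-r}\binom{r-1}{\lfloor r/2\rfloor}=\frac{c_r}2.$$
Moving $\tau$ to the better endpoint gains $\eta|u_j|c_r/4$, and $\mathbb E|u_j|=\frac14$. By (F2) we may take $\Gamma=1/(24\sqrt t)$. Then $\alpha\le\eta\Gamma/2$, and Theorem 7.5 applies. □

For example, let $t=\lceil\log^2d\rceil$ and $\epsilon=1$. By the first baseline, a download of $O(d\log\log d)$ bits allows $d^2\,\mathrm{polylog}\,d$ users. A download of $d/64$ bits requires $d^{\Omega(\log d)}$ users.

Spreading the download unevenly among the users does not reduce the total traffic.

**Corollary 7.7.** In the setting of Theorem 7.5, let $\delta=0$ and allow any finite download. If the expected total download is at most $B_{\rm tot}$ for every $P$, then $n+B_{\rm tot}=\Omega(d^3/\kappa)$. For $\kappa\le d$, Algorithm 2 with $B=d$ attains this bound.

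PROOF. Let $X=m(Y/3\kappa)^{1/r}$. Since $Y\le3\kappa$, we have $Y\le3\kappa X/m$. For fixed $\pi$, (5) gives $\|X\|_q\le\|X\|_{qr}\le2q$. Hence $\mathbb E_\sigma e^{X/(4e)}\le\sum_{q\ge0}2^{-q}=2$.

Let $\omega_i$ be the download of user $i$. Since $\sum_\omega4^{-|\omega|}=2$, Lemma 7.2 gives $\mathbb E[e^{X/(4e)}4^{-|\omega_i|}]\le6$. By Jensen's inequality, $\mathbb EX=O(1+\mathbb E|\omega_i|)$. Thus (4) gives $\mathbb E\sum_jI_j=O(\kappa(n+B_{\rm tot})/m^2)$. Compare this with (8). □

### 7.4 Separable Classification

The obstacle persists with noiseless labels, constant error and arbitrary output classifiers.

**Theorem 7.8.** Let $t\ge3$ and $4t(B+\epsilon+1)\le d$. Any $\epsilon$-LDP protocol with download $B$ that has expected error at most $1/10$ on every separable distribution uses
$$n\ge\frac1{9(e^\epsilon-1)^2}\Big(\frac d{4t(B+\epsilon+1)}\Big)^{\sqrt t/7}.$$

PROOF. In this proof let $r=\lfloor(t-1)/2\rfloor$ and $\ell=\lceil\sqrt{r/11}\rceil\ge\sqrt t/7$.

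*Matching moments.* We claim that there are distributions $\nu_0,\nu_1$ on $\{\pm1\}^r$ that agree on all moments of degree below $\ell$, with $\nu_0(-\mathbf 1)=0$ and $\nu_1(-\mathbf 1)\ge0.9$. If not, separate the two compact convex sets of moment vectors. This gives a polynomial $p$ of degree below $\ell$ with
$$\max_{z\ne-\mathbf 1}p(z)<0.9\,p(-\mathbf 1)+0.1\min_zp(z).$$
Then $p(-\mathbf 1)$ exceeds the left side, so we can normalize the left side to $0$ and $p(-\mathbf 1)$ to $1$. It follows that $p\ge-9$. Averaging over the points at each Hamming distance from $-\mathbf 1$ gives a univariate polynomial of no larger degree. It equals $1$ at $0$ and lies in $[-9,0]$ at $1,\dots,r$. This contradicts (F3).

*Two distributions.* For $b\in\{0,1\}$, define $P_{\sigma,b}$ as follows. Draw a uniform label $y$.

- If $y=1$, let $z=(z',\mathbf 1)$ with $z'\sim\nu_b$.
- If $y=-1$, let $z=(-\mathbf 1,-z')$ with $z'\sim\nu_{1-b}$.

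Take $2r$ blocks of $m=\lfloor(d-1)/(2r)\rfloor\ge d/(2t)$ keys, with uniform signs $\sigma$. The record has a uniform key $k_l$ from each block, with value $\sigma_{k_l}z_l$. It also has one further fixed key, with value $1$.

For $b=0$ we have $y(\sum_{l\le r}z_l+r-1)\ge1$. For $b=1$ we have $y(\sum_{l>r}z_l-r+1)\ge1$. Dividing by $r$ shows that both distributions are separable.

The pattern $z=(-\mathbf 1,\mathbf 1)$ has probability at least $0.45$ under both, with opposite labels. Let $T$ be the fraction of records with this pattern that the output classifier labels $+1$. Accuracy forces $\mathbb E_{\sigma,0}T\le\frac29$ and $\mathbb E_{\sigma,1}T\ge\frac79$. Let $P_{\sigma,u}=(1-u)P_{\sigma,0}+uP_{\sigma,1}$, with $u$ uniform on $(0,1)$. Integrating (3) gives $\mathbb EI\ge(5/9)^2$.

*Information.* Rescale $W_i(\pi|\cdot)$ to a function $h$ with values in $[1,e^\epsilon]$. The score in Lemma 7.1 then has magnitude at most $|f(\sigma)|$, where $f=\mathbb E_{P_{\sigma,1}}h-\mathbb E_{P_{\sigma,0}}h$. For fixed keys $k$ and label $y$, let $\hat h_{k,y}(J)$ be the Fourier coefficients of $h$ in the $2r$ values. Then
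$$f=\sum_{J\subseteq[2r]}\mathbb E_{k,y}\Big[c_{J,y}\,\hat h_{k,y}(J)\prod_{l\in J}\sigma_{k_l}\Big].$$
Here $c_{J,y}$ is the difference between the two conditional means of $\prod_{l\in J}z_l$ given $y$. So $|c_{J,y}|\le2$, and $c_{J,y}=0$ for $|J|<\ell$.

The terms of $f$ are orthogonal. Term $J$ is homogeneous of degree $|J|$, with squared norm at most $4m^{-|J|}\mathbb E_{k,y}\hat h_{k,y}(J)^2$. Also $\sum_{J\ne\emptyset}\hat h_{k,y}(J)^2\le(e^\epsilon-1)^2/4$. Take $q=B+\epsilon+1\le m/2$. By (F1),
$$\|f\|_{2q}^2\le(e^\epsilon-1)^2(2q/m)^\ell.$$
Apply Lemma 7.2 to a multiple of $|f|^{2q}$, noting that $(e^\epsilon2^{B+1})^{1/q}\le e$. This gives $\mathbb EI\le e\,n(e^\epsilon-1)^2(2q/m)^\ell$. The claim follows because $25/(81e)>1/9$. □

### 7.5 Popular-Key Estimation

**Theorem 7.9.** Let $\epsilon\le1$, $B\ge1$, $d\ge t^2K$ and $n\ge K^2/(\epsilon^2\gamma)$. Every $\epsilon$-LDP protocol with download $B$ for popular-key estimation has error $\Omega(1/(n\epsilon^2\gamma))$, with an absolute constant.

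PROOF. Arrange $t^2K$ keys in $K$ rows and $t$ columns, with $t$ keys in each cell. Under $U$, a user holds one uniform key from each column, and her values are independent uniform signs. Independently for each row $a$, let the popular key $\sigma_a$ be uniform in that row.

Under $P_{\sigma,u}$, choose a uniform row $a$. Draw a record from $U$, conditioned on holding $\sigma_a$ and no other popular key. Then redraw the value of $\sigma_a$ as a sign with mean $u_a$. Thus $\mu_{\sigma_a}=u_a/K$. The $u_a$ are independent, with the density in (F4).

Rescale $W_i(\pi|\cdot)$ to $h\in[1,e^\epsilon]$. Write $h=1+\Delta+\Delta f$, where $\Delta=(e^\epsilon-1)/2$ and $|f|\le1$. Put
$$\hat f(j)=\mathbb E_U[f\,v_j\mid j\text{ is held}],\qquad X=\sum_a\hat f(\sigma_a)^2.$$
Given that $\sigma_a$ is held, $U$ supplies another popular key with probability at most $1/t$. Excluding this event changes the conditional mean by at most $2/t$. Hence
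$$\sum_aS_{ia}^2\le\frac{2\Delta^2}{K^2}\Big(X+\frac{4K}{t^2}\Big).\tag{9}$$

Under $U$ the functions $v_j$ are orthogonal, with squared norm $1/(Kt)$. Bessel's inequality gives $\sum_j\hat f(j)^2\le Kt$. So for fixed $\pi$, $X$ is a sum of independent $[0,1]$-valued variables with total mean at most $K/t$. It follows that $\mathbb E_\sigma e^{sX}\le\exp((e^s-1)K/t)$ for $s>0$. By Lemma 7.2 and Jensen's inequality,
$$s\,\mathbb EX\le\epsilon+(B+1)\ln2+(e^s-1)K/t.$$
Take $s=\ln(2+tB/K)$. Since also $X\le K$, we get $\mathbb EX=O(K\gamma)$.

Because $\gamma\ge1/t$, inequality (9) and Lemma 7.1 give $\frac1K\sum_a\mathbb EI_a=O(n\epsilon^2\gamma/K^2)$. Apply (F4) to each $u_a$ and average, using convexity. The error is at least $1/(O(n\epsilon^2\gamma)+4\pi^2K^2)$, which proves the claim. □

Under the conditions of Theorems 6.3 and 7.9, the minimax error is therefore $\Theta(1/(n\epsilon^2\gamma))$. It stays at $\Theta(t/(n\epsilon^2))$ while $B=O(K/t)$. For large $t$, it reaches $\Theta(1/(n\epsilon^2))$ exactly when $B=\Omega(K\log t)$.

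## 8 Conclusion

For convex learning from key-value records, we have determined the optimal number of users jointly in the domain size, the download and both privacy parameters. The loss affects the rate only through its order. In particular, for $\epsilon\le1$ and $\delta=0$, making every iteration virtual costs a factor $\Theta(d^{D-1})$ in users.

Several questions remain open. Formula (1) treats $t$ and $\alpha$ as constants, and we have not found the sharp dependence on them. We do not claim that the exponent in Theorem 7.8 is tight. The popular-key tradeoff is open when a user may hold many popular keys. Finally, the lower bounds concern worst-case distributions, a single collector and statistical privacy. They do not apply to private retrieval based on cryptography or on non-colluding servers.
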